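# Two sharp thresholds for total least squares estimator in a multivariate errors-in-variables model $AX=B$ with many responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the functional errors-in-variables model $AX\approx B$ with normal errors of unknown variance. The number of responses is proportional to the number $m$ of rows, and the number of regressors may be proportional to $m$ as well. Apart from boundary cases, and for designs without exceptional weak directions, we prove that the total least squares estimator is asymptotically normal at rate $\sqrt m$ if and only if two explicit indices are less than one. The first index decides whether the singular values of signal and noise separate. The second involves the true value of $X$. When it exceeds one, the estimator is inconsistent even though the singular values separate. Below both thresholds, we find the limit covariance in closed form and construct confidence ellipsoids from the data alone.

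## 1 Introduction

Let an $m\times n$ matrix $A$ and an $m\times d$ matrix $B$ be measured with uncorrelated errors of equal variance. The standard way to solve the system $AX\approx B$ is then total least squares (TLS) [20]. For fixed $n$ and $d$, its theory is well developed. Consistency is studied in [9, 12, 18]. Asymptotic normality goes back to Gleser [9] and Gallo [8]. Kukush and Tsaregorodtsev [11] proved it for a matrix parameter under mild conditions and, for normal errors, built a confidence ellipsoid for $Xu$. Weighted estimators and dependent errors are treated in [19] and [16, 17].

The multivariate estimator fits all the responses jointly. It is natural to ask for how many responses it still supports inference. We answer this question when $d$ is proportional to $m$, possibly larger than $m$, and $n/m$ tends to any limit below one. There may thus be of order $m^2$ unknown coefficients. No sparsity is assumed.

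The Taylor expansion of [11] is unavailable here, since the estimator does not approach the true matrix in norm. The distribution theory of singular subspaces in [2, 21] does not apply either, because it requires a rank that is fixed or small compared with $m$. For proportional rank, the spectrum of the data is described in [5, 6, 7, 14]. However, TLS inverts a large block of the matrix of singular vectors, and the spectrum does not control this inversion.

We introduce a separation index $r_*$ and a stability index $\rho_m$, and find three regimes.

- If both indices are below one, linear functionals of the estimator are asymptotically normal at rate $\sqrt m$, with no bias correction. The variance contains the factor $(1-\rho_m)^{-1}$ and can be estimated consistently.
- If $r_*<1<\rho_m$, the estimator is inconsistent. This regime occurs only when $n$ and $d$ are both of order $m$.
- If $r_*>1$, the rate $\sqrt m$ is lost, whatever the true matrix is.

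The main step is an analysis of the oblique spectral projector associated with TLS. We obtain Wiener–Hopf equations for it and solve them by an explicit factorization. The external tools are the limit spectral law of Dozier and Silverstein [6, 7], a spectral inclusion theorem [1], and the second-order Stein formula [3].

Section 2 introduces the model and the indices. Section 3 states the results, and Section 4 lists what remains open. All proofs are in the Appendix.

We write $\mathbf E$ for expectation, $\mathrm I$ for a unit matrix, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The sign $\lesssim$ means an inequality up to a factor independent of $m$, and "w.h.p." means with probability tending to one. A *test vector* is a nonrandom sequence of vectors, indexed by $m$, with bounded norms.

## 2 Model, estimator, and indices

### 2.1 The TLS problem

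We observe
$$A=A_0+\tilde A,\qquad B=A_0X_0+\tilde B, \tag{2.1}$$
where $A_0\in\mathbb R^{m\times n}$ and $X_0\in\mathbb R^{n\times d}$ are nonrandom and unknown. They depend on $m$, as do $n$ and $d$. The following conditions are assumed throughout.

**(i)** The entries of $[\tilde A,\tilde B]$ are independent $N(0,\sigma^2)$ variables, with unknown $\sigma^2>0$.

**(ii)** $n/m\to c\in[0,1)$ and $d/m\to\delta\in(0,\infty)$.

Put $\gamma=1-c$, $p=n+d$, and
$$J=(\mathrm I_n+X_0X_0^\top)^{1/2},\qquad \Lambda=\frac1{m\sigma^2}JA_0^\top A_0J .$$

**(iii)** The norms $\|X_0\|$ and $\|\Lambda\|$ are bounded, and the least eigenvalue of $\Lambda$ tends to $t_0>0$. The measure with mass $1/m$ at each eigenvalue of $\Lambda$ converges weakly to a measure $\nu$, which has total mass $c$.

**Definition 1.** The TLS estimator $\hat X$ is the $X$-component of a minimizer of $\|\Delta A\|_F^2+\|\Delta B\|_F^2$ under the constraint $(A-\Delta A)X=B-\Delta B$.

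### 2.2 TLS estimator as an oblique projector

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $S=m^{-1}[A,B]^\top[A,B]$, with orthonormal eigenvectors $\phi_j$. Almost surely, $\lambda_n>\lambda_{n+1}$ and the span of $\phi_1,\dots,\phi_n$ is complementary to $\{0\}\times\mathbb R^d$. Then $\hat X$ exists and is unique, and this span is the row space of $[\mathrm I_n,\hat X]$; see [20]. Put
$$K=\begin{pmatrix}\mathrm I_n&0\\ \hat X^\top&0\end{pmatrix},\qquad K_0=\begin{pmatrix}\mathrm I_n&0\\ X_0^\top&0\end{pmatrix}. \tag{2.2}$$
Thus $K$ projects onto the leading eigenspace of $S$ along the fixed subspace $\{0\}\times\mathbb R^d$.

### 2.3 The separation and stability indices

For complex $\omega\neq0$ and $k=0,1$, let $\nu_k(\omega)=\int t^k|t-\omega|^{-2}\,\nu(dt)$ and
$$r(\omega)=\nu_1(\omega)+\sqrt{\Big(|\omega|\nu_0(\omega)+\frac{\delta}{|\omega|}\Big)\Big(|\omega|\nu_0(\omega)+\frac{\gamma}{|\omega|}\Big)} . \tag{2.3}$$
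The *separation index* is $r_*=\inf_{0<\omega<t_0}r(\omega)$. We also need the functions
$$U(\omega)=\omega+\int\frac{\omega\,\nu(dt)}{\omega-t},\qquad Z(\omega)=\frac{(U(\omega)+\delta)(U(\omega)+\gamma)}{\omega}.$$

**Lemma 2.** Let $0<\omega_*<t_0$ and $r(\omega_*)<1$. In the disc $\mathbb D=\{|\omega|<\omega_*\}$, the function $Z$ has exactly two critical points $\omega_-<0<\omega_+$. The values $x_\pm=Z(\omega_\pm)$ satisfy $x_-<x_+$. For $x_-<x<x_+$, the equation $Z(\omega)=x$ has exactly one root $\omega_x\in\mathbb D$ with $\operatorname{Im}\omega_x>0$.

Since the discs are nested, these objects do not depend on the choice of $\omega_*$.

**Definition 3.** Let $r_*<1$. For $t>\omega_*$, put
$$\theta(t)=\frac1{\pi\delta}\int_{x_-}^{x_+}\frac{t\,(\delta+\operatorname{Re}U(\omega_x))}{|t-\omega_x|^2}\cdot\frac{\operatorname{Im}\omega_x}{\operatorname{Im}U(\omega_x)}\cdot\frac{dx}{\sqrt{(x-x_-)(x_+-x)}}. \tag{2.4}$$
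The *stability index* is
$$\rho_m=\frac1m\operatorname{tr}\big(X_0^\top\theta(\Lambda)X_0\big).$$

## 3 Main results

**Theorem 4.** Assume conditions (i)–(iii).

**(a)** Let $r_*<1$ and $\limsup\rho_m<1$. Then $\|\hat X-X_0\|_F=O_p(\sqrt m)$, and for large $m$ the eigenvalues of
$$\Sigma_m=\frac{J\,\theta(\Lambda)\,J}{1-\rho_m}$$
are bounded away from $0$ and $\infty$. Let $v_l\in\mathbb R^n$ and $u_l\in\mathbb R^d$ be finitely many test vectors such that
$$v_k^\top\Sigma_mv_l\cdot u_k^\top(\mathrm I_d+X_0^\top X_0)u_l\to\Xi_{kl}\quad\text{for all }k,l.$$
Then
$$\big(\sqrt m\,v_l^\top(\hat X-X_0)u_l\big)_l\ \xrightarrow{\ d\ }\ N(0,\Xi). \tag{3.1}$$

**(b)** Let $r_*<1$ and $\liminf\rho_m>1$. Then
$$\lim_{\varepsilon\to0}\limsup_{m\to\infty}\mathbf P\{\|\hat X-X_0\|_F\le\varepsilon m\}=0 ,$$
and there are test vectors for which $v^\top(\hat X-X_0)u$ does not tend to zero in probability.

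**(c)** Let $r_*>1$ and $t_0\in\operatorname{supp}\nu$. Then $\|\hat X-X_0\|_F/\sqrt m\to\infty$ in probability.

The condition $t_0\in\operatorname{supp}\nu$ says that $\Lambda$ has no exceptional eigenvalues below its limit spectrum.

**Corollary 5.** Let $t_0\in\operatorname{supp}\nu$ and $r_*\ne1$. If $r_*<1$, assume also that $\rho_m\to\rho\ne1$. Then $\sqrt m\,v^\top(\hat X-X_0)u=O_p(1)$ for all test vectors if and only if $r_*<1$ and $\rho<1$. In that case (3.1) holds.

**Remark 6.** If $n=o(m)$, then $U(\omega)=\omega$ and $|\omega_x|=\sqrt\delta$. Hence
$$r_*=\frac{\sqrt\delta}{t_0},\qquad \theta(t)=\frac{1+t}{t^2-\delta},\qquad\rho_m\to0 .$$
Here $r_*=1$ is the known finite-rank threshold, and $\delta\theta(t)$ is the squared tangent of the limit angle found in [4]. Setting formally $\delta=0$ and $V_A=A_0^\top A_0/m$ gives $\Sigma_m=\sigma^2V_A^{-1}+\sigma^4V_A^{-1}J^{-2}V_A^{-1}$. This is the fixed-dimension covariance for normal errors [9, 11].

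**Remark 7.** Take $n=d=m/2$, $\Lambda=t\,\mathrm I_n$ with $t>3$, and $X_0=x\,\mathrm I_n$. Then $r_*\le r(t/3)=3/t<1$ and $\rho_m=x^2\theta(t)/2$. Part (a) with $x=0$ shows that $\theta(t)>0$. So $\hat X$ is asymptotically normal for $x^2<2/\theta(t)$ and inconsistent for $x^2>2/\theta(t)$. Yet the joint law of the singular values of $[A,B]$ is the same for all $x$. The second threshold is therefore invisible in the singular values. Heuristically, it is the point where the spectral disc of an $R$-diagonal operator [10] reaches $1$. The proof does not use this picture.

To apply (3.1), we must estimate the variance. Define
$$\hat\sigma^2=\frac{m\sum_{k>n}\lambda_k}{d(m-n)-\sum_{j\le n<k}\lambda_k/(\lambda_j-\lambda_k)},$$
$$\hat\Sigma=\hat\sigma^2\sum_{j\le n}\lambda_j\Big(\frac1d\sum_{k>n}\frac1{\lambda_j-\lambda_k}\Big)^2z_jz_j^\top,\qquad z_j=[\mathrm I_n,\hat X]\phi_j,$$
$$\hat g(u)=\frac{\|u\|^2+\|\hat Xu\|^2}{1+m^{-1}\operatorname{tr}\hat\Sigma}.$$

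**Lemma 8.** Under the conditions of Theorem 4(a), for all test vectors $u,v,v'$,
$$\hat\sigma^2=\sigma^2+o_p(1),\qquad v^\top(\hat\Sigma-\Sigma_m)v'=o_p(1),\qquad \hat g(u)=\|u\|^2+\|X_0u\|^2+o_p(1).$$

Theorem 4(a), Lemma 8, and Slutsky's lemma, applied along subsequences, yield a confidence ellipsoid.

**Corollary 9.** Assume the conditions of Theorem 4(a). Let $u\in\mathbb R^d$ be a nonrandom unit vector. Let $V\in\mathbb R^{n\times k}$ be nonrandom with orthonormal columns, where $k$ is fixed. Put $\Delta=V^\top(\hat X-X_0)u$. Then
$$\frac{m}{\hat g(u)}\,\Delta^\top\big(V^\top\hat\Sigma V\big)^{-1}\Delta\ \xrightarrow{\ d\ }\ \chi^2_k .$$

**Remark 10.** The variance estimator (3.6) of [11] equals $d^{-1}\sum_{k>n}\lambda_k$. By (A.19) below, its limit is at most $(1-c)\sigma^2$, so a correction is necessary when $c>0$. Ours is obtained by contour integration, in the spirit of Mestre [15].

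## 4 Conclusion

For normal errors and proportionally many responses, we determined when the TLS estimator is asymptotically normal at the parametric rate. In that range we gave confidence regions that require no knowledge of $A_0$ or $\sigma^2$.

Three questions remain open. We have not treated the boundaries $r_*=1$ and $\rho=1$. For $r_*>1$, we prove that the rate is lost but do not decide consistency. Finally, the proofs rely on normality of the errors, and other error laws are not covered.

## Appendix

By scaling, we take $\sigma=1$. Write $C=[A,B]/\sqrt m=M+W$, where $M=\mathbf EC$, so that $S=C^\top C$. Put $T=M^\top M$, $\kappa=\delta-\gamma$, and $G=G(\zeta)=(\zeta-S)^{-1}$. Contour integrals are counterclockwise and include the factor $1/(2\pi i)$.

Let $P$ be the orthogonal projector onto the range of $T$, and let $Q=\mathrm I-P$. Then
$$K_0K=K_0,\qquad KK_0=K,\qquad K_0P=P,\qquad QK_0=0 .$$
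The matrices $\iota=\binom{\mathrm I}{X_0^\top}J^{-1}$ and $\iota'=\binom{-X_0}{\mathrm I}(\mathrm I+X_0^\top X_0)^{-1/2}$ are isometries onto the ranges of $P$ and $Q$. They satisfy $T=\iota\Lambda\iota^\top$ and $K_0\iota'=-\iota X_0$. Let $w=\binom{v}{X_0^\top v}=\iota Jv$ and $\xi=\binom{-X_0u}{u}$, and, when $r_*<1$, let $\Theta=\iota\theta(\Lambda)\iota^\top$. Then
$$v^\top(\hat X-X_0)u=\xi^\top QKw,\qquad \rho_m=\tfrac1m\operatorname{tr}(QK_0^\top\Theta K_0Q). \tag{A.1}$$

We use the following observation several times.

**(R)** *Let $\Delta$ be a random matrix with $O(m)$ rows and columns. If $v^\top\Delta u=o_p(1)$ for all test vectors, then $\|\Delta\|_F=o_p(m)$, and $\operatorname{tr}\Delta=o_p(m)$ if $\Delta$ is square. The same holds with $O_p$ in place of $o_p$.*

Indeed, a statement valid for all test vectors holds uniformly over balls. Take $u,v\sim N(0,\mathrm I/m)$ independent of $\Delta$, either mutually independent or equal. Given $\Delta$, the second moment of $v^\top\Delta u$ equals $\|\Delta\|_F^2/m^2$ in the first case and is at least $(\operatorname{tr}\Delta/m)^2$ in the second. The Paley–Zygmund inequality for Gaussian polynomials of degree two gives (R).

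### Proof of Lemma 2

Put $\nu_k(\omega,\omega')=\int t^k(t-\omega)^{-1}(t-\omega')^{-1}\nu(dt)$. The divided differences of $U$ and $(U+\delta)/\omega$ are $1-\nu_1$ and $-\nu_0-\delta/(\omega\omega')$, and likewise with $\gamma$ in place of $\delta$. It follows that
$$\frac{Z(\omega)-Z(\omega')}{\omega-\omega'}=(1-\nu_1)^2-\omega\omega'\Big(\nu_0+\frac\delta{\omega\omega'}\Big)\Big(\nu_0+\frac\gamma{\omega\omega'}\Big), \tag{A.2}$$
where $\nu_k=\nu_k(\omega,\omega')$. Denote the subtracted product by $\Pi$. By the Cauchy–Schwarz inequality,
$$|\nu_1|+|\Pi|^{1/2}\le\sqrt{r(\omega)r(\omega')}.$$
Hence $|\Pi|<|1-\nu_1|^2$ on the set $\{r<1\}$. So $Z$ is injective on that set, and (A.2) is positive there if $\omega,\omega'$ are real or mutually conjugate.

The circle $\partial\mathbb D$ lies in $\{r<1\}$. Its image $\mathcal C$ is therefore a positively oriented Jordan curve, which meets the real axis at $Z(-\omega_*)$ and at $x_*:=Z(\omega_*)>Z(-\omega_*)$. The function $Z$ has one simple pole in $\mathbb D$. By the argument principle, it takes in $\mathbb D$ every value inside $\mathcal C$ twice and every value outside $\mathcal C$ once.

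Now take $\omega'=\omega$ in (A.2). Since $|\nu_1|<1$ on $\overline{\mathbb D}$ and $Z'$ has a double pole, Rouché's theorem shows that $Z'$ has two zeros in $\mathbb D$. They are real and of opposite signs, because $Z'(\pm\omega_*)>0$ and $Z'\to-\infty$ as $\omega\to0$ along the real axis.

The values $x_\pm$ are taken twice, so they lie inside $\mathcal C$. The function $Z$ maps $(-\omega_*,0)$ onto $(-\infty,x_-]$ and $(0,\omega_*)$ onto $[x_+,\infty)$. No value is taken three times, so $x_-<x_+$. For $x_-<x<x_+$, the two roots are nonreal and conjugate. ∎

We record a consequence. Let $R(\zeta)=\sqrt{(\zeta-x_-)(\zeta-x_+)}$, with $R\sim\zeta$ at infinity. Inside $\mathcal C$, symmetric analytic functions of the two roots of $Z(\omega)=\zeta$ are analytic in $\zeta$. The discriminant has only the two simple zeros $x_\pm$. So, off the cut $[x_-,x_+]$, the roots are analytic functions $\omega_1,\omega_2$, and $(\omega_1-\omega_2)/R$ is analytic across the cut. Since $Z$ is conformal near $\partial\mathbb D$, one root, say $\omega_1$, continues across $\mathcal C$ and maps $\mathcal C$ onto $\partial\mathbb D$. The other continues to the exterior of $\mathcal C$ as the unique root in $\mathbb D$, with $\omega_2(\infty)=0$.

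### The limit spectrum

We use the following results of Dozier and Silverstein [6, 7]. (For $p>m$, those of [7] are applied to $CC^\top$. For $\nu=0$, they describe the Marchenko–Pastur law.) The measure with mass $1/m$ at each $\lambda_j$ converges weakly in probability to a measure $\mu$. Put
$$s(\zeta)=\int\frac{\mu(dx)}{\zeta-x},\qquad a=1-s,\qquad b=\zeta a+\kappa=\zeta-1-\int\frac{x\,\mu(dx)}{\zeta-x},\qquad\omega=ab .$$
Then $s=a\int(\omega-t)^{-1}\nu(dt)+a\delta/\omega$ for $\operatorname{Im}\zeta>0$. Also $\mu(\{0\})=\max(\kappa,0)$. The function $s$ extends continuously to $\mathbb R\setminus\{0\}$, and the density $-\operatorname{Im}s/\pi$ of $\mu$ is analytic wherever it is positive.

The equation for $s$ gives
$$b=U(\omega)+\delta,\qquad\zeta a=U(\omega)+\gamma,\qquad Z(\omega(\zeta))=\zeta . \tag{A.3}$$
Moreover,
$$\operatorname{Im}\omega(\zeta)>0\quad\text{and}\quad r(\omega(\zeta))<1\qquad\text{for }\operatorname{Im}\zeta>0. \tag{A.4}$$
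Indeed, (A.4) holds for large imaginary $\zeta$ and is an open condition. By (A.2),
$$\operatorname{Im}\zeta=\operatorname{Im}\omega\cdot\big[(1-\nu_1)^2-(r-\nu_1)^2\big].$$
So (A.4) forces $\operatorname{Im}\omega\ge\operatorname{Im}\zeta$, and the value $r=1$ cannot be reached. Thus the condition is also closed in the upper half-plane.

Part (a) of the next lemma is a version of the exact separation property [5, 14]. We include a proof under our conditions.

**Lemma 11.** Let $0<\omega_*<t_0$ and $r(\omega_*)<1$.

**(a)** There are $x_+<x_1<x_*<x_2<x_3$ such that $\lambda_{n+1}<x_1$ and $x_2<\lambda_n\le\lambda_1<x_3$ w.h.p.

Thus $\mu=\mu_-+\mu_+$, where $\mu_-$ has mass $\delta$ on $[0,x_1]$ and $\mu_+$ has mass $c$ on $[x_2,x_3]$. Split $s=s_-+s_+$ accordingly, and put
$$e=1-s_+,\qquad h=s_-/\delta,\qquad b_2=\zeta s_-,\qquad \Omega=bs_- .$$

**(b)** We have $x_-\ge0$ and $b_2=U(\omega_2)+\delta$. On $(x_-,x_+)$, the boundary values from above satisfy $\omega=\bar\omega_2=\omega_x$, and $e(x)=\operatorname{Im}\omega_x/\operatorname{Im}U(\omega_x)$.

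**(c)** The functions $\Omega$ and $(b-b_2)/R$ extend analytically to the complement of $[x_2,x_3]$. Their values at infinity are $\delta$ and $1$. Also $\Omega\ge\delta$ on $[0,x_1]$.

**(d)** For $t>\omega_*$, let
$$\mathcal M=\begin{pmatrix}b&-1\\-t&a\end{pmatrix},\qquad\mathcal L=\begin{pmatrix}s_-&-1\\-t&b_2-\kappa\end{pmatrix}.$$
Then $\det\mathcal L=\omega_2-t$, and
$$\mathcal N:=\mathcal L\mathcal M=\begin{pmatrix}\Omega+t&-e\\-t\zeta e&\Omega-\kappa e+t\end{pmatrix},\qquad\mathcal M\mathcal L=\begin{pmatrix}\Omega+t&-\zeta e\\-te&\Omega-\kappa e+t\end{pmatrix}. \tag{A.5}$$
Both products are analytic off $[x_2,x_3]$. Their determinant $(\omega-t)(\omega_2-t)$ has no zeros on $[0,x_1]$.

*Proof.* (a) We use [1, Theorem 2.1]. Let $H=H_0+\sum g_iH_i$ be a self-adjoint matrix of size $N$, with independent standard normal $g_i$. Let $H_{\rm free}=H_0\otimes1+\sum H_i\otimes\mathsf s_i$, with free semicircular $\mathsf s_i$. Put $\mathsf v^2=\|\operatorname{Cov}H\|$ and $\varsigma^2=\|\sum H_i^2\|$. The theorem implies that, with probability at least $1-\exp(-x^2)$, the spectrum of $H$ lies within distance $\mathrm{const}\cdot\{(\mathsf v\varsigma)^{1/2}(\log N)^{3/4}+\mathsf vx\}$ of that of $H_{\rm free}$.

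Take for $H$ the symmetric matrix with off-diagonal blocks $\tau M+W$ and its transpose, and zero diagonal blocks, where $1\le\tau\le\tau_0$. Then $\mathsf v^2=2/m$ and $\varsigma\lesssim1$, so the distance tends to zero in probability.

In this part of the proof, compute $r,U,Z,\nu_k$ from $d/m$, $1-n/m$, and the eigenvalues of $\tau^2\Lambda$, at the point $\omega=\tau^2\omega_*$. Then $r=\tau^{-2}r(\omega_*)+o(1)$ and $U>0$. Put $z=\sqrt Z$, $\alpha=z\omega/(U+\delta)$, $\beta=z\omega/(U+\gamma)$, so that $\alpha\beta=\omega$, and
$$Y=\begin{pmatrix}\alpha\mathrm I_m&-\tau M\\-\tau M^\top&\beta\mathrm I_p\end{pmatrix}^{-1}.$$
Up to an error $O(\|F\|/m)$, the map $\mathcal S[F]=\sum H_iFH_i$ equals $\operatorname{diag}(m^{-1}\operatorname{tr}F_{22}\,\mathrm I_m,\ m^{-1}\operatorname{tr}F_{11}\,\mathrm I_p)$. Hence $Y^{-1}+\mathcal S[Y]=z-H_0+O(1/m)$.

Following Lehner [13], write $\mathsf s_i=\ell_i+\ell_i^*$, where the $\ell_i$ are isometries with orthogonal ranges, and put $L=\sum H_i\otimes\ell_i$. Then $L^*FL=\mathcal S[F]$, and therefore
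$$z-H_{\rm free}=(1-L^*Y)\,Y^{-1}(1-YL)+O(1/m).$$
Next, $\|(YL)^k\|^2=\|\Phi^k(\mathrm I)\|$ for the positive map $\Phi(F)=\mathcal S[YFY]$. On block-scalar matrices, $\Phi$ acts up to $O(1/m)$ as
$$\begin{pmatrix}\nu_1&\alpha^2(\nu_0+\delta/\omega^2)\\ \beta^2(\nu_0+\gamma/\omega^2)&\nu_1\end{pmatrix}.$$
This matrix has Perron root $r<1$, and the two entries of its Perron vector are comparable. So $\|(YL)^k\|$ decays geometrically, and $\|(z-H_{\rm free})^{-1}\|\lesssim1$ uniformly in $\tau$.

By a finite grid in $\tau$ and Weyl's inequality, w.h.p. the singular values of $\tau M+W$ keep a fixed distance from $z=z(\tau)$ for all $\tau\in[1,\tau_0]$. The number of them above $z(\tau)$ is then constant. For large $\tau_0$ it equals $n$, because $z(\tau)\sim\tau\sqrt{\omega_*}$ and $\|W\|\lesssim1$ w.h.p. Since $z(1)^2\to x_*$, part (a) follows.

(b) By (A.4) and the injectivity of $Z$ on $\{r<1\}$, we have $\omega=\omega_1$ on the upper arc of $\mathcal C$. Hence $\omega=\omega_1$ inside $\mathcal C$ off the cut. Since $\omega$ is real on the negative axis, $x_-\ge0$.

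Put $\tilde b=U(\omega_2)+\delta$. Inside $\mathcal C$, the function $b$ is analytic off the cut, and $b+\tilde b$ is analytic everywhere. By Liouville's theorem,
$$\tilde b(\zeta)=\delta+\int_{[x_-,x_+]}\frac{x\,\mu(dx)}{\zeta-x}.$$
Let $\zeta\to0$ along the imaginary axis in the identity $\tilde b(\tilde b-\kappa)=\zeta\omega_2$. We find that $\mu([x_-,x_+]\setminus\{0\})$ equals $\delta$ or $\gamma$. But $\mu((0,x_1])=\delta-\max(\kappa,0)=\min(\delta,\gamma)$. So $\mu_-$ is concentrated on $\{0\}\cup[x_-,x_+]$, and $\tilde b=b_2$.

On the cut, $xe=b+b_2-\kappa=2\operatorname{Re}U+\delta+\gamma$. The imaginary part of $(U+\delta)(U+\gamma)=x\omega_x$ now gives the formula for $e$.

(c) The functions $bb_2$ and $(b-b_2)/(\omega_1-\omega_2)$ are symmetric in the two roots. So $bb_2$ and $(b-b_2)/R$ are analytic across the cut. At zero, $bb_2=(\kappa-\mu(\{0\}))\mu(\{0\})=0$, so $\Omega=bb_2/\zeta$ has no pole there. Liouville's theorem gives
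$$\Omega(\zeta)=\delta+\int\frac{x\,s_-(x)}{x-\zeta}\,\mu_+(dx),$$
which is at least $\delta$ on $[0,x_1]$.

(d) The formulas follow by multiplication, using $a+s_-=e$ and $b=\zeta a+\kappa$. We always have $\omega_2\in\mathbb D$, and $\omega\in\mathbb D$ on $[x_-,x_1]$. On $[0,x_-)$, the function $\omega$ is real and analytic. It increases there by (A.4), so $\omega\le\omega_-<0$. ∎

### Equations for the oblique projector

In this section $r(\omega_*)<1$. Let $\Gamma_+$ be a contour around $[x_2,x_3]$. Let $\Gamma_-,\Gamma_1,\Gamma_2$ be nested contours around $[0,x_1]$, listed from the inside out and lying outside $\Gamma_+$. Choose them so close to $[0,x_1]$ that $\Omega$ and $\det\mathcal N$ stay away from zero on and inside $\Gamma_2$, uniformly over the eigenvalues $t$ of $\Lambda$ for large $m$. Put
$$a_m=1-\tfrac1m\operatorname{tr}G,\qquad b_m=\zeta-1-\tfrac1m\operatorname{tr}SG,$$
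$$\mathcal E_1=(b_m-M^\top C)G,\qquad\mathcal E_2=(a_mM^\top C-T)G .$$

Fix a sequence $\varepsilon_m\to0$ with $\varepsilon_m\ge m^{-1/4}$. Let it decrease so slowly that $|a_m-a|+|b_m-b|\le\varepsilon_m$ on the four contours w.h.p. Let $\mathcal G$ be the event on which this inequality, the inequalities of Lemma 11(a), and the bound
$$\|K\|_F\le\varepsilon_mm$$
all hold. We make no assumption on $\mathbf P(\mathcal G)$. We write $\eta\approx\eta'$ if $\mathbf E[|\eta-\eta'|;\mathcal G]\to0$, uniformly in the bounded nonrandom vectors and matrices involved.

Put $K_+=K$ and $K_-=\mathrm I-K^\top$. The matrix $K_-$ projects onto the span of $\phi_{n+1},\dots,\phi_p$ along a fixed subspace. Thus $GK_\pm$ is analytic outside $\Gamma_\pm$.

Let $w$ be a nonrandom unit vector in the range of $P$, and put $y=Kw/\|Kw\|$. Since $K_0Kw=w$, we have $\|Kw\|\gtrsim1$. Functions of $S$ applied to $y$ are understood on the leading eigenspace. We abbreviate $G'=G(\zeta')$.

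**Lemma 12.** Let $\xi$ be a test vector. Let $D=D(\zeta)$ be a nonrandom $p\times p$ matrix of bounded norm, analytic on and inside the contour of integration. Then, for $k=1,2$,
$$\oint_{\Gamma_-}\tfrac1m\operatorname{tr}(D\mathcal E_kK_-)\,d\zeta\approx0,\qquad\oint_{\Gamma_+}\xi^\top D\mathcal E_ky\,d\zeta\approx0, \tag{A.6}$$
and
$$\begin{aligned}\oint_{\Gamma_+}y^\top D\mathcal E_1y\,d\zeta&\approx\oint_{\Gamma_+}\oint_{\Gamma_+}y^\top GSG'y\cdot\tfrac1m\operatorname{tr}(G'K_-D)\,d\zeta'd\zeta,\\ \oint_{\Gamma_+}y^\top D\mathcal E_2y\,d\zeta&\approx\oint_{\Gamma_+}\oint_{\Gamma_+}y^\top GG'y\cdot\tfrac1m\operatorname{tr}(M^\top CG'K_-D)\,d\zeta'd\zeta.\end{aligned} \tag{A.7}$$

*Proof.* Let $\partial_{ij}=\partial/\partial C_{ij}$ and $\|\nabla F\|^2=\sum_{i,j}\|\partial_{ij}F\|_F^2$. For a Lipschitz $m\times p$ matrix function $F$ of $C$, the second-order Stein formula [3] gives
$$\mathbf E\Big|\operatorname{tr}W^\top F-\frac1m\sum_{i,j}\partial_{ij}F_{ij}\Big|^2\le\frac{\mathbf E\|F\|_F^2}m+\frac{\mathbf E\|\nabla F\|^2}{m^2}. \tag{A.8}$$

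Let $\Pi_\pm=\oint_{\Gamma_\pm}G\,d\zeta$ be the orthogonal spectral projectors. The range of $dK_\pm$ lies in the fixed kernel of $K_\pm$. Differentiating $\Pi_\pm K_\pm=K_\pm$, we therefore get
$$dK_\pm=(\mathrm I-K_\pm)\,d\Pi_\pm\,K_\pm=\oint_{\Gamma_\pm}(\mathrm I-K_\pm)G'\,dS\,G'K_\pm\,d\zeta' . \tag{A.9}$$
Also $dG=G\,dS\,G$ and $\partial_{ij}S=\mathbf e_j\mathbf e_i^\top C+C^\top\mathbf e_i\mathbf e_j^\top$, where $\mathbf e_i,\mathbf e_j$ are coordinate vectors.

Let $\chi$ be a product of Lipschitz cutoffs in $\lambda_1,\lambda_n,\lambda_{n+1}$ and $\|K\|_F/(\varepsilon_mm)$, equal to one on $\mathcal G$. Choose it so that on its support the spectrum stays away from $\Gamma_\pm$ and $\|K\|_F\le2\varepsilon_mm$. There (A.9) gives $\|\nabla K_\pm\|\lesssim(\varepsilon_mm)^2$ and $\|\nabla(Kw)\|\lesssim\varepsilon_mm\|Kw\|$. In particular, $\|\nabla\chi\|\lesssim\varepsilon_mm$.

Let $V$ be $K_-/m$ (with the sign $-$ below), or $y\xi^\top$ or $yy^\top$ (with the sign $+$). Let $F$ be $CGVD$ or $M(GVD)^\top$. On the support of $\chi$ we have $\|F\|_F\lesssim1$ and $\|\nabla F\|\lesssim\varepsilon_mm$. Applying (A.8) to $\chi F$, we obtain
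$$\operatorname{tr}W^\top F\approx\frac1m\sum_{i,j}\partial_{ij}F_{ij}.$$

After summation over $i,j$, each occurrence of $\partial_{ij}S$ produces two terms. One is a product of two traces. The other is a Frobenius pairing of matrices with norms $O(\varepsilon_mm)$ and $O(1)$, and is negligible after division by $m$. Using $W=C-M$ and $SG=\zeta G-\mathrm I$, the two choices of $F$ give
$$\operatorname{tr}(\mathcal E_1VD)\approx\operatorname{tr}(VD)+\frac1m\sum_{i,j}\mathbf e_i^\top CG(\partial_{ij}V)D\mathbf e_j,$$
$$\operatorname{tr}(\mathcal E_2VD)\approx\frac1m\sum_{i,j}\mathbf e_j^\top G(\partial_{ij}V)DM^\top\mathbf e_i .$$
We integrate these relations in $\zeta$. The term $\operatorname{tr}(VD)$ integrates to zero. Differentiation of the normalizing factor $1/\|Kw\|$ contributes $O(\varepsilon_m)$.

Differentiation of the left factor of $V$ by (A.9) contributes, up to negligible pairings, the integrals over $\zeta'$ of
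$$\tfrac1m\operatorname{tr}\big((\mathrm I-K_\pm)G'SG\big)\operatorname{tr}(G'VD)\qquad\text{and}\qquad\tfrac1m\operatorname{tr}\big((\mathrm I-K_\pm)G'G\big)\operatorname{tr}(CG'VDM^\top).$$
The projector $\mathrm I-K_\pm$ is block triangular in the eigenbasis of $S$. Hence $\operatorname{tr}((\mathrm I-K_\pm)f(S))$ is the sum of $f(\lambda_j)$ over the eigenvalues *outside* $\Gamma_\pm$. Both contributions are thus analytic in $\zeta$ inside $\Gamma_\pm$, and they integrate to zero. This proves (A.6).

For $V=yy^\top$, it remains to differentiate the right factor. By (A.9),
$$\frac{(\partial_{ij}Kw)^\top}{\|Kw\|}=\oint_{\Gamma_+}y^\top G'(\partial_{ij}S)G'K_-\,d\zeta'.$$
The resulting products of traces are the right-hand sides of (A.7). ∎

**Lemma 13.** For a test vector $\xi$ and a nonrandom matrix $D$ of bounded norm,
$$\xi^\top Qy\approx0,\qquad\tfrac1m\operatorname{tr}(QK_-)\approx\delta, \tag{A.10}$$
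$$y^\top QDQy\approx\tfrac1m\operatorname{tr}(QDQ)\cdot y^\top Sh(S)^2y, \tag{A.11}$$
$$(1-\rho_m)\|Qy\|^2\approx\delta\,\frac{w^\top\Theta w}{\|Kw\|^2}. \tag{A.12}$$

*Proof.* In $\mathcal M,\mathcal L,\mathcal N$, replace $t$ by the restriction of $T$ to the range of $P$. If $H$ is analytic on and outside a contour, including infinity, and $z$ lies outside it, then
$$\oint\frac{H(\zeta)}{z-\zeta}\,d\zeta=H(z)-H(\infty). \tag{A.13}$$

*Step 1: the projector $K_-$.* Put $F=\binom{PGK_-}{M^\top CGK_-}$. Then $\binom{P\mathcal E_1K_-}{\mathcal E_2K_-}=\mathcal M_mF$, where $\mathcal M_m$ is $\mathcal M$ with $a_m,b_m$ in place of $a,b$. Also $Q\mathcal E_1=b_mQG$. For $z\in\Gamma_1$, apply (A.13) to $\mathcal L^{-1}F$ and to $QGK_-/s_-$:
$$F(z)=\oint_{\Gamma_-}\frac{\mathcal L(z)\,(\mathcal M\mathcal L)^{-1}(\zeta)}{z-\zeta}\,\mathcal MF\,d\zeta,$$
$$QG(z)K_--h(z)QK_-=\oint_{\Gamma_-}\frac{s_-(z)}{\Omega(\zeta)(z-\zeta)}\,bQGK_-\,d\zeta .$$
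By Lemma 11, both fractions are analytic inside $\Gamma_-$. So (A.6) applies once $a,b$ are replaced by $a_m,b_m$ in the factors $\mathcal MF$ and $bQGK_-$.

To control the replacement, use the seminorm
$$|Y|_*=\sup_{\|D\|\le1}\mathbf E\big[|m^{-1}\operatorname{tr}DY|;\mathcal G\big],$$
with nonrandom $D$. Put $\mathcal X=\sup_{z\in\Gamma_1}(|G(z)K_-|_*+|M^\top CG(z)K_-|_*)$, which is finite. In the integrals containing $a_m-a$ and $b_m-b$, move the contour to $\Gamma_2$, picking up a residue at $z$. By Cauchy's formula, values on $\Gamma_2$ are controlled by those on $\Gamma_1$. The replacement error is therefore $O(\varepsilon_m\mathcal X)$.

Hence both blocks of $F(z)$, and $QG(z)K_--h(z)QK_-$, have seminorm $o(1+\mathcal X)$. Integration over $\Gamma_1$ gives $|PK_-|_*=o(1+\mathcal X)$. Moreover,
$$\mathrm I-K_0^\top=(\mathrm I-K_0^\top)K_-=QK_-+(\mathrm I-K_0^\top)PK_- .$$
It follows that $\mathcal X\lesssim1+o(\mathcal X)$, so $\mathcal X\lesssim1$. This proves the second relation in (A.10), and also
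$$|G(z)K_--h(z)(\mathrm I-K_0^\top)|_*\to0,\qquad|M^\top CG(z)K_-|_*\to0 .$$
By Cauchy's formula, these limits hold uniformly for $z\in\Gamma_+$ as well.

*Step 2: the component $Qy$.* Insert the last limits into (A.7). Since $\|y\|=1$, we may replace $a_m,b_m$ by $a,b$. With $k_D(\zeta)=m^{-1}\operatorname{tr}((\mathrm I-K_0^\top)D(\zeta))$, we get
$$\begin{aligned}&\oint_{\Gamma_+}y^\top D(b-M^\top C)Gy\,d\zeta\approx y^\top Sh(S)k_D(S)y,\\ &\oint_{\Gamma_+}y^\top D(aM^\top C-T)Gy\,d\zeta\approx0.\end{aligned} \tag{A.14}$$
Note that $k_D=0$ if $D=DP$, and $k_D=m^{-1}\operatorname{tr}D$ if $D=QD$.

The function $hb=\Omega/\delta$ is analytic outside $\Gamma_+$ and equals one at infinity. Hence $\oint_{\Gamma_+}hb\,Gy\,d\zeta=y$. The matrix $h(\zeta)Q$ in (A.6) now gives the first relation in (A.10). The matrix $h(\zeta)QDQ$ in (A.14) gives (A.11).

*Step 3: the component $Py$.* Now put $F=\binom{PGy}{M^\top CGy}$. By (A.5), $\mathcal NF$ is analytic outside $\Gamma_+$ and equals $\binom{0}{-Ty}$ at infinity. Fix $x\in(x_-,x_+)$. Use the two blocks of the row
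$$(P,0)\,\mathcal N(x)^{-1}\mathcal L(\zeta)/(x-\zeta)$$
as the matrices $D$ in the two relations (A.14), and add. Here $k_D=0$, so (A.13) yields
$$y^\top(P,0)\,\mathcal N(x)^{-1}\big[\mathcal N(x)F(x)-(\mathcal NF)(\infty)\big]\approx0 .$$
The upper right entry of $\mathcal N(x)^{-1}$ is $e(x)|t-\omega_x|^{-2}$. Thus, uniformly in $x$,
$$y^\top PG(x)y\approx-e(x)\,y^\top T|T-\omega_x|^{-2}Py . \tag{A.15}$$

*Step 4: closing the equations.* Take $D=Q/R$ in the first relation (A.14). Its right-hand side is $\approx\oint_{\Gamma_+}(b_2/R)\,y^\top Gy\,d\zeta$. Therefore
$$\oint_{\Gamma_+}\frac{b-b_2}R\,y^\top QGy\,d\zeta\approx\oint_{\Gamma_+}\frac{b_2}R\,y^\top PGy\,d\zeta .$$
By Lemma 11(c), the left-hand side equals $\|Qy\|^2$. On the right, the integrand is $O(\zeta^{-2})$, and its only singularity outside $\Gamma_+$ is the cut $[x_-,x_+]$. Collapsing the contour onto the cut and using (A.15) and Lemma 11(b), we obtain
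$$\|Qy\|^2\approx-\frac1\pi\int_{x_-}^{x_+}\big(\delta+\operatorname{Re}U(\omega_x)\big)\,y^\top PG(x)y\,\frac{dx}{|R(x)|}\approx\delta\,y^\top\Theta y .$$

Finally, $K_0Kw=w$ gives $Py=w/\|Kw\|-K_0Qy$. Expand $y^\top\Theta y$ accordingly. The cross term is $\approx0$ by (A.10). By (A.1) and two applications of (A.11),
$$\delta\,y^\top QK_0^\top\Theta K_0Qy\approx\rho_m\|Qy\|^2 .$$
This proves (A.12). ∎

Taking $D=\mathrm I$ in (A.11), we also find a constant $c_0>0$ such that, on $\mathcal G$,
$$\|Qy\|^2\approx\delta\,y^\top Sh(S)^2y\ge c_0 . \tag{A.16}$$

### Proof of Theorem 4(a)

*Step 1: a dichotomy.* Let $\rho_m\le1-\eta$, where $0<\eta<1$. On $\mathbb D$ we have $|U'-1|\le r(\omega_*)$, so (2.4) gives
$$\delta|\theta(t)|\le\frac{t\,(\delta+2\omega_*)}{(t-\omega_*)^2\,(1-r(\omega_*))}. \tag{A.17}$$
Also $1=\|y\|\le\|Kw\|^{-1}+(1+\|K_0\|)\|Qy\|$. Together with (A.12), this shows that $\mathbf P(\mathcal G,\ \|Kw\|>L_0)\to0$ uniformly in $w$. The constant $L_0$ depends only on $\eta$ and on bounds for $\|X_0\|$ and $\delta\|\Theta\|$.

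Choose $w$ at random, independently of the data, with independent coordinates $\pm n^{-1/2}$ in the range of $P$. By the Paley–Zygmund inequality, $\|Kw\|^2\ge\|KP\|_F^2/(2n)$ with conditional probability at least $1/12$. Since $K=KPK_0$, there is $L_1\ge2$, depending on the same quantities, such that
$$\mathbf P\{L_1\sqrt m<\|K\|_F\le\varepsilon_mm\}\to0 .$$

Put $\pi_m=\mathbf P\{\|K\|_F\le L_1\sqrt m\}$. Take the cutoff $\chi$ from the proof of Lemma 12, with $L_1\sqrt m$ in place of $\varepsilon_mm$. Then $\|\nabla\chi\|\lesssim\sqrt m$. By the last display, w.h.p. $\nabla\chi=0$ and $\chi$ equals the indicator of $\{\|K\|_F\le L_1\sqrt m\}$. The Gaussian Poincaré inequality gives $\operatorname{Var}\chi\le m^{-1}\mathbf E\|\nabla\chi\|^2\to0$. Hence $\pi_m(1-\pi_m)\to0$.

*Step 2: $\pi_m\to1$.* Deform the model in two stages. First replace $X_0$ by $\tau X_0$, with $\tau$ going from $1$ to $0$ and $A_0J$ kept fixed. This preserves $\Lambda$ and multiplies $\rho_m$ by $\tau^2$. Then multiply $A_0$ by a factor increasing from $1$ to a large constant. In this stage $\rho_m=0$, and neither $r(\omega_*)$ nor the bound (A.17) increases. So one constant $L_1$ serves for the whole path.

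At the end of the path, the Davis–Kahan theorem gives $\|K\|\le2$ w.h.p., so $\pi_m\to1$ there. For each $m$, the probability $\pi_m$ is continuous along the path, because the law of the data is continuous in total variation.

Suppose that $\pi_m\to0$ along a subsequence of the original models. Choose intermediate models with $\pi_m=1/2$, and pass to a subsequence on which the path parameter converges. These models satisfy the assumptions of Step 1 and contradict its conclusion. Therefore $\pi_m\to1$.

Consequently $\mathbf P(\mathcal G)\to1$, and $\|\hat X-X_0\|_F=\|K-K_0\|_F=O_p(\sqrt m)$.

*Step 3: covariances.* Let $w,w'$ be test vectors in the range of $P$, and put $q=QKw$, $q'=QKw'$. The norms $\|Kw\|$ and $\|Kw'\|$ are bounded w.h.p. Lemma 13 and polarization give $\xi^\top q=o_p(1)$ for every test vector $\xi$, and
$$q^\top q'=\frac{\delta\,w^\top\Theta w'}{1-\rho_m}+o_p(1)=\delta\,(Kw)^\top Sh(S)^2Kw'+o_p(1). \tag{A.18}$$
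For a unit vector $w=w'$, the last expression is bounded away from zero w.h.p. With (A.17), this proves the claim about the eigenvalues of $\Sigma_m$.

By (A.18) and (R), $\|PK^\top QKP\|_F=o_p(m)$. Since $K=K_0+(\mathrm I-K_0)QKPK_0$, we obtain $\|K\|=o_p(\sqrt m)$.

Put $N=Q(\mathrm I-K)Q$. By (A.10), $m^{-1}\operatorname{tr}N\to\delta$ in probability. For test vectors $\xi,\xi'$ in the range of $Q$, we have $N\xi=\xi-QK(K_0\xi)$, and hence $\xi'^\top N\xi=\xi'^\top\xi+o_p(1)$.

*Step 4: normality.* Define $w_l,\xi_l$ from $v_l,u_l$ as in (A.1), and put $q_l=QKw_l$. By the Cramér–Wold device, with the coefficients absorbed into $u_l$, it suffices to prove that
$$Y=\sqrt m\sum_l\xi_l^\top q_l\ \xrightarrow{\ d\ }\ N(0,\varsigma^2),\qquad \varsigma^2=\sum_{k,l}\Xi_{kl}.$$

Let $H=QHQ$ be antisymmetric. Since $MH=0$, the flow $C\mapsto C\exp(\tau H)$ preserves the law of $C$. Denote the derivative along it by $\partial_H$. From (A.9),
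$$\partial_HK=-(\mathrm I-K)HK,\qquad \partial_Hq_l=-NHq_l .$$

Let $\chi$ now be the square of a product of Lipschitz cutoffs. Choose it so that on its support the spectral gap is open, $\|K\|_F\lesssim\sqrt m$, $\|Kw_l\|+\|K\xi_l\|\lesssim1$, and $\operatorname{tr}N\ge d/2$. By Steps 2 and 3, we can arrange that $\chi=1$ and $\nabla\chi=0$ w.h.p. For $H$ of bounded norm and rank, the formula for $\partial_HK$ gives $|\partial_H\chi|\lesssim\sqrt{m\chi}$.

Use coordinates in an orthonormal basis $(\mathbf e_i)$ of the range of $Q$, and put $H_{ij}=\mathbf e_i\mathbf e_j^\top-\mathbf e_j\mathbf e_i^\top$. For smooth $f$, invariance gives $\mathbf E\,\partial_{H_{ij}}[\xi_{li}\,q_{lj}\,\chi f(Y)]=0$. Sum over $i,j,l$ and divide by $\sqrt m$. With $H=\sum_l(\xi_lq_l^\top-q_l\xi_l^\top)$, the result is
$$\begin{aligned}&\mathbf E\,\chi\Big[\frac{\operatorname{tr}N}m\,Yf(Y)-f'(Y)\sum_{k,l}\xi_k^\top N\xi_l\;q_l^\top q_k\Big]\\&\quad=\mathbf E\,\frac{f(Y)}{\sqrt m}\Big[\chi\sum_lq_l^\top N\xi_l-\partial_H\chi\Big]-\mathbf E\,\chi f'(Y)\sum_{k,l}\xi_k^\top Nq_l\;\xi_l^\top q_k .\end{aligned}$$

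First apply this identity to a single pair $(\xi_l,q_k)$ with $f(x)=x$. It gives $\mathbf E\chi Y^2\lesssim1+\mathbf E\sqrt\chi\,|Y|$. Hence $m\,\mathbf E\chi(\xi_l^\top q_k)^2\lesssim1$ for all $k,l$. In particular, the original $Y$ is tight.

Now let $f$ be smooth with compact support. The first expectation on the right tends to zero by bounded convergence. The second tends to zero by the Cauchy–Schwarz inequality, since $\sqrt\chi\,\|N\|/\sqrt m$ is bounded and $o_p(1)$. By Step 3, the sum on the left tends to $\delta\varsigma^2$ in probability. Thus
$$\mathbf E\big[Yf(Y)-\varsigma^2f'(Y)\big]\to0 .$$
By Stein's characterization, every limit law of $Y$ is $N(0,\varsigma^2)$. ∎

### Proof of Theorem 4(b)

Since $\rho_m>0$, there is a unit vector $w$ in the range of $P$ with $w^\top\Theta w>0$. The right-hand side of (A.12) is then positive. By (A.16), the left-hand side is $\approx$ a quantity that is at most $-(\rho_m-1)c_0$ on $\mathcal G$. This is possible only if $\mathbf P(\mathcal G)\to0$.

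So $\mathbf P\{\|K\|_F\le\varepsilon_mm\}\to0$ for every sufficiently slow null sequence $\varepsilon_m$, and hence for every null sequence. Since $\|K_0\|_F\lesssim\sqrt m$, the first assertion follows. The second follows from (R). ∎

### Proof of Theorem 4(c)

Here $c>0$. The measure $\mu$ has no positive atoms, and $\mu((0,\infty))>c$. So there is $x_0>0$ with $\mu((x_0,\infty))=c$.

*Step 1: the density of $\mu$ is positive at $x_0$.* For $\operatorname{Im}\zeta>0$, the numbers $a,b,\omega$ lie in the upper half-plane, and $\arg a+\arg b=\arg\omega$. We have
$$\int\log(\zeta-x)\,\mu(dx)=\int\log(ab-t)\,\nu(dt)+\delta\log b+\gamma\log a+(1-a)(\zeta-b).$$
Indeed, by (A.3) the partial derivatives of the right-hand side in $a$ and $b$ vanish. So both sides have derivative $s$ in $\zeta$, and their difference tends to zero at infinity.

Suppose that the density vanishes at $x_0$. Then $a,b,\omega$ have real limits there. Denote the last one by $\omega_0$. By (A.4) and Fatou's lemma, $\omega_0\ne0$ and $r(\omega_0)\le1$. In particular, $\omega_0$ is not an atom of $\nu$. Taking imaginary parts as $\zeta\to x_0$ gives
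$$\pi c=\pi\nu((\omega_0,\infty))+\lim(\delta\arg b+\gamma\arg a).$$
If $\omega_0<0$, the right-hand side exceeds $\pi c$. Thus $\omega_0>0$, both arguments tend to zero, and $\nu((\omega_0,\infty))=c$. Since $t_0\in\operatorname{supp}\nu$, this forces $\omega_0\le t_0$. Hence $r_*\le1$, where we use monotone convergence if $\omega_0=t_0$. This is a contradiction.

*Step 2: a rotation argument.* Let $\sigma_j=\sqrt{\lambda_j}$, let $\psi_j$ be the left singular vectors of $C$, and put $M_j=\psi_j^\top M\phi_j$. Give the pairs $(\psi_j,\phi_j)$ independent random signs. Given the singular values, the two frames then have density proportional to $\exp(m\sum\sigma_jM_j)$ with respect to the product of Haar measures.

Fix $j\le n<k\le\min(m,p)$. Rotate both $(\psi_j,\psi_k)$ and $(\phi_j,\phi_k)$ by an angle $\varphi$. Along this orbit, $M_j+M_k$ is constant, and
$$H_{jk}:=\tfrac m2(\sigma_j-\sigma_k)(M_j-M_k)=\varkappa\cos2(\varphi-\varphi_0)$$
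with some $\varkappa\ge0$. Given the orbit, $\varphi$ has density proportional to $\exp H_{jk}$. This density is $\lesssim\sqrt{1+\varkappa}$, and the conditional mean of $H_{jk}$ is at least $\varkappa-\mathrm{const}$.

Put $K_{jk}=\phi_j^\top K\phi_k$. The first equality in (A.9) gives $dK/d\varphi=(\mathrm I-K)\phi_k\phi_j^\top K$, whence $dK_{jk}/d\varphi=-1-K_{jk}^2$. Since $K_{jk}$ is meromorphic in $\varphi$, it equals $\tan(\varphi_1-\varphi)$ for some $\varphi_1$. Therefore, for $\tau>0$,
$$\mathbf P\{|K_{jk}|\le\tau\}\lesssim\tau\sqrt{\mathrm{const}+\mathbf EH_{jk}} .$$

*Step 3: the size of $\mathbf EH_{jk}$.* The signed measure with masses $\sigma_jM_j/m$ at $\lambda_j$ has Stieltjes transform $m^{-1}\operatorname{tr}(M^\top CG)$. For nonreal $\zeta$, Gaussian integration by parts gives
$$\mathbf E\,\tfrac1m\operatorname{tr}(M^\top CG)=\mathbf E\,b_m(1-a_m)-\frac pm+O(1/m)\to bs-c-\delta .$$
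By Stieltjes inversion, the expected measures converge on $(0,\infty)$ to $\sqrt x\,g(x)\,\mu(dx)$, where
$$g(x)=\frac{x+\kappa-2x\operatorname{Re}s(x)}{\sqrt x}.$$
By Step 1, the density of $\mu$ is positive and analytic near $x_0$. So $g$ is Lipschitz there.

Let $\mathcal B_l$ be the set of pairs $(j,k)$ with both $n-j$ and $k-n$ in $(2^{-l}m,\,2^{1-l}m]$. For fixed $l\ge l_0$, the corresponding eigenvalues fill in the limit two intervals within distance $O(2^{-l})$ of $x_0$. The $M_j$ are bounded, and the averages of $\sigma_j$ over these index ranges converge to constants. Hence the average of $2\,\mathbf EH_{jk}/m$ over $\mathcal B_l$ tends to the $\mu\otimes\mu$-average, over the two intervals, of
$$(\sqrt x-\sqrt{x'})(g(x)-g(x'))=O(4^{-l}).$$

*Step 4: summation over scales.* Let $f_l$ be the fraction of pairs in $\mathcal B_l$ with $K_{jk}^2\le\varepsilon^24^l/m$. By Steps 2 and 3 and Jensen's inequality, $\limsup_m\mathbf Ef_l\le c_1\varepsilon$, where $c_1$ does not depend on $l$ or $\varepsilon$.

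Take any fixed number $\ell$ of scales $l\ge l_0$. By Markov's inequality, the average of their $f_l$ is at most $1/2$ with probability at least $1-2c_1\varepsilon-o(1)$. On that event, for large $m$,
$$\|K\|_F^2\ge\sum_l(1-f_l)\,|\mathcal B_l|\,\frac{\varepsilon^24^l}m\ge\frac{\varepsilon^2\ell\,m}3 .$$
Since $\varepsilon$ and $\ell$ are arbitrary, $\|K\|_F^2/m\to\infty$ in probability. As $\|K_0\|_F\lesssim\sqrt m$, the assertion follows. ∎

### Proof of Corollary 5

Sufficiency follows from Theorem 4(a) along subsequences. Conversely, tightness for all test vectors and (R) give $\|\hat X-X_0\|_F=O_p(\sqrt m)$. This excludes cases (b) and (c) of Theorem 4. ∎

### Proof of Lemma 8

We have $b=\zeta e-(b_2-\kappa)$, and $b_2-\kappa$ equals $\gamma$ at infinity. Since $\Omega=bs_-$ is analytic inside $\Gamma_-$,
$$0=\oint_{\Gamma_-}\Omega\,d\zeta=\int x\,e(x)\,\mu_-(dx)-\gamma\delta .$$
Equivalently,
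$$\int x\,\mu_-(dx)=\gamma\delta-\iint\frac{x}{x'-x}\,\mu_+(dx')\,\mu_-(dx). \tag{A.19}$$
By Lemma 11(a), the numerator and denominator of $\hat\sigma^2$, divided by $m^2$, converge in probability to the two sides of (A.19). These are positive, so $\hat\sigma^2\to1$ in probability.

Next, $d^{-1}\sum_{k>n}(x-\lambda_k)^{-1}\to h(x)$ in probability, uniformly on $[x_2,x_3]$. For $w=\iota Jv$ we have $v^\top z_j=(Kw)^\top\phi_j$. With $w'=\iota Jv'$, relation (A.18) therefore gives
$$v^\top\hat\Sigma v'=(Kw)^\top Sh(S)^2Kw'+o_p(1)=v^\top\Sigma_mv'+o_p(1).$$
By (R), also $m^{-1}\operatorname{tr}(\hat\Sigma-\Sigma_m)=o_p(1)$.

Finally, put $g_m=\|u\|^2+\|X_0u\|^2$. Pass to a subsequence on which $g_m\,m^{-1}\operatorname{tr}\Sigma_m$ has a limit $\beta$. Let $v\sim N(0,\mathrm I_n/m)$ be independent of the data. Compute the characteristic function of $\sqrt m\,v^\top(\hat X-X_0)u$ in two ways: conditionally on the data, and conditionally on $v$ by Theorem 4(a). This gives
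$$\mathbf E\exp\big(-\tfrac12\tau^2\|(\hat X-X_0)u\|^2\big)\to\exp\big(-\tfrac12\tau^2\beta\big),\qquad\tau\in\mathbb R .$$
Hence $\|(\hat X-X_0)u\|^2\to\beta$ in probability. Also $(X_0u)^\top(\hat X-X_0)u=o_p(1)$ by Theorem 4(a). Therefore
$$\|u\|^2+\|\hat Xu\|^2=g_m\big(1+m^{-1}\operatorname{tr}\Sigma_m\big)+o_p(1),$$
which proves the last assertion. ∎

## References

1. Bandeira, A.S., Boedihardjo, M.T., van Handel, R.: Matrix concentration inequalities and free probability. Invent. Math. 234 (2023). Theorem numbering as in arXiv:2108.06312.
2. Bao, Z., Ding, X., Wang, K.: Singular vector and singular subspace distribution for the matrix denoising model. Ann. Stat. 49 (2021).
3. Bellec, P.C., Zhang, C.-H.: Second-order Stein: SURE for SURE and other applications in high-dimensional inference. Ann. Stat. 49 (2021).
4. Benaych-Georges, F., Nadakuditi, R.R.: The singular values and vectors of low rank perturbations of large rectangular random matrices. J. Multivar. Anal. 111 (2012).
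5. Capitaine, M.: Exact separation phenomenon for the eigenvalues of large information-plus-noise type matrices. Application to spiked models. arXiv:1301.3940.
6. Dozier, R.B., Silverstein, J.W.: On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. J. Multivar. Anal. 98, 678–694 (2007).
7. Dozier, R.B., Silverstein, J.W.: Analysis of the limiting spectral distribution of large dimensional information-plus-noise type matrices. J. Multivar. Anal. 98, 1099–1122 (2007).
8. Gallo, P.P.: Properties of estimators in errors-in-variables models. PhD thesis, University of North Carolina (1982).
9. Gleser, L.J.: Estimation in a multivariate "errors in variables" regression model: large sample results. Ann. Stat. 9, 24–44 (1981).
10. Haagerup, U., Larsen, F.: Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras. J. Funct. Anal. 176 (2000).
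11. Kukush, A., Tsaregorodtsev, Ya.: Asymptotic normality of total least squares estimator in a multivariate errors-in-variables model $AX=B$. Mod. Stoch. Theory Appl. 3, 47–57 (2016).
12. Kukush, A., Van Huffel, S.: Consistency of elementwise-weighted total least squares estimator in a multivariate errors-in-variables model $AX=B$. Metrika 59, 75–97 (2004).
13. Lehner, F.: Computing norms of free operators with matrix coefficients. Am. J. Math. 121 (1999).
14. Loubaton, P., Vallet, P.: Almost sure localization of the eigenvalues in a Gaussian information plus noise model. Application to the spiked models. Electron. J. Probab. 16 (2011).
15. Mestre, X.: Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. IEEE Trans. Inf. Theory 54 (2008).
16. Pešta, M.: Asymptotics for weakly dependent errors-in-variables. Kybernetika 49 (2013).
17. Qiu, J., Chen, H., Chen, S.X.: Errors-in-variables regression for dependent data with estimated error covariance matrix: to prewhiten or not? arXiv:2601.01351.
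18. Shklyar, S.: Consistency of the total least squares estimator in the linear errors-in-variables regression. arXiv:1810.09667.
19. Tsaregorodtsev, Ya.: Asymptotic normality of element-wise weighted total least squares estimator in a multivariate errors-in-variables model. arXiv:1702.00842.
20. Van Huffel, S., Vandewalle, J.: The Total Least Squares Problem: Computational Aspects and Analysis. SIAM, Philadelphia (1991).
21. Xia, D.: Normal approximation and confidence region of singular subspaces. arXiv:1901.00304.
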